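\documentclass{article}

\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\qedsymb}{\hfill{\rule{2mm}{2mm}}}
\newenvironment{proof}{\begin{trivlist}
\item[\hspace{\labelsep}{\bf\noindent Proof: }]
}{\qedsymb\end{trivlist}}

\begin{document}

\title{Random Sampling from Distributed Streams:\\ Instance Optimality and the Price of Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of keeping, at a coordinator, an exactly uniform sample of $s$ elements from data that is inserted and deleted at $k$ remote sites. For every individual stream, we determine up to a constant factor the least expected number of messages that a correct protocol can send on that stream. We then give a single algorithm that comes within a factor $O(L+L^2/s)$ of this optimum on all streams, however long, where $L=\log(2+k/s)$. A matching lower bound shows that this competitive ratio is the best possible for all $k$ and $s$. For a sample of one element it is $\Theta(\log^2 k)$. Without deletions the ratio drops to a constant: the algorithm of Tirthapura and Woodruff, previously known to be optimal in the worst case, is optimal on every input and on every link. The results hold in the event-driven model without clocks, for streams that are fixed in advance and in which an element can be deleted only at the site that holds it.
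\end{abstract}

\section{Introduction}

Large data sets are often stored where they are produced, while questions about them are asked somewhere else. The {\it continuous distributed streaming model} \cite{cmy08} captures this situation. Each of $k$ sites observes a stream of updates, and a coordinator must always be ready to answer queries about the combined data. The resource to be saved is the number of messages.

A uniform random sample is among the most useful things for the coordinator to hold, since one sample serves many queries. Cormode {\it et al.} \cite{cmyz12} introduced the problem of maintaining it. Tirthapura and Woodruff \cite{tw11} showed that a sample of size $s$ from $n$ insertions costs
\begin{equation}\label{eqn:worst}
\Theta\left(\frac{k\log(n/s)}{\log(1+k/s)}\right)
\end{equation}
messages in the worst case; see also the journal version of \cite{cmyz12}.

This bound describes evenly spread traffic, and it does not say what a particular input ought to cost. That matters most when elements can be deleted. If one element is repeatedly inserted into an empty system and removed again, every update must be reported, so the protocol that forwards everything is optimal in the worst case. The obvious refinement announces a new sampling rate to all sites whenever the data doubles or halves. It wastes a factor of order $k/s$ when a single site keeps growing and shrinking by $\Theta(s)$ elements and the others are idle.

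Our starting point is a feature of the algorithm in \cite{tw11}: a site learns the current sampling threshold only when it speaks. The cost therefore adapts to the input, although the analysis in \cite{tw11}, which passes to a variant with broadcasts, does not use this. We ask how well a protocol can adapt. Let $\OPT(\sigma)$ be the least expected cost on the stream $\sigma$ of any protocol that is correct on all streams. That protocol may be designed with $\sigma$ in mind, and may use shared randomness and messages of any length. A protocol is {\it $\rho$-competitive} if its expected cost is at most $\rho\cdot\OPT(\sigma)$ for every $\sigma$. A constant ratio is {\it instance optimality} in the sense of Fagin, Lotem and Naor \cite{fln03}.\\

\noindent{\bf Notation.} We write $\log$ for the binary logarithm, $x^+$ for $\max\{x,0\}$, and $L=\log(2+k/s)$. All hidden constants are absolute.

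\subsection{Our Results}

All results are for the model of Section \ref{sec:model}. The sample must be exactly uniform at each time, the stream is independent of the protocol's coins, a deletion arrives at the site holding the element, and the parties have no clocks. Figure \ref{table:summary} gives a summary.\\

\begin{figure}[h]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
& Insertions only & With deletions\\
\hline\hline
Worst-case cost & bound (\ref{eqn:worst}), from \cite{tw11} & length of the stream\\
\hline
$\OPT(\sigma)$ (this paper) & $\Theta(\Phi(\sigma))$ & $\Theta(\Phi(\sigma))$\\
\hline
Best ratio (this paper) & at most $24$ & $\Theta(L+L^2/s)$\\
\hline
\end{tabular}
\caption{Message Complexity and Competitive Ratio of Sampling Without Replacement}
\label{table:summary}
\end{center}
\end{figure}

\noindent{\bf The Cost of Every Stream:}
Give an interval of time the following value for site $i$:
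$$\min\left\{1,\ \frac{s\cdot(\text{largest size of site $i$}-\text{smallest size of site $i$})}{\max\{s,\ \text{smallest total size}\}}\right\},$$
where the extremes are taken over the interval. Let $\Phi_i$ be the largest total value of disjoint intervals, and let $\Phi=\sum_i\Phi_i$. We prove that $\OPT(\sigma)=\Theta(\Phi(\sigma))$ for every $\sigma$ (Theorems \ref{thm:lb} and \ref{thm:tuned}). A site may be large at one moment and the total small at quite another. The pair still has a cost, because without a message neither side knows that the two events did not coincide.\\

\noindent{\bf New Algorithm:}
We give one algorithm that sends $O((L+L^2/s)\Phi(\sigma))$ messages in expectation on every stream (Theorem \ref{thm:ub}). Its competitive ratio depends on neither the length of the stream nor the size of the data. It uses private coins and messages of $O(1)$ words, counting a random weight as a word as in \cite{tw11}. Each site stores its own elements.\\

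\noindent{\bf Lower Bound:}
Every correct protocol has competitive ratio $\Omega(L+L^2/s)$, even on streams of length $O(k^{3/2})$ (Theorem \ref{thm:ratio}). The hard streams follow the Farey sequence. The fraction $p/q$ costs a protocol that does not know the future an amount proportional to $1/q^2$, and these amounts diverge logarithmically over the unit interval. The optimum pays an amount proportional to $1/(qq')$ for a pair $p/q$, $p'/q'$. This is at most the distance between the two fractions, so its payments telescope. The term $L^2/s$ comes from the requirement that the protocol never fail to produce a sample.\\

\noindent{\bf Streams Without Deletions.}
On every insertion-only stream and on every link, the algorithm of \cite{tw11} sends in expectation at most $24$ times as many messages as any correct protocol (Theorems \ref{thm:insert} and \ref{thm:lb}). So there is no such input on which letting the coordinator start a conversation saves more than a constant factor.\\

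\noindent{\bf Sampling With Replacement.}
Both upper bounds on the ratio also hold for sampling with replacement (Theorem \ref{thm:withrep}).\\

\noindent{\bf Heavy Hitters and Quantiles.}
At any given time, a sample of size $O(\eps^{-2}\log(1/\delta))$ gives all relative frequencies and ranks to within $\eps$ with probability $1-\delta$. Our bound in terms of $\Phi$ therefore applies to these problems under deletions. We do not claim optimality for them.

\subsection{Related Work}

Distributed sampling has been extended to weighted elements \cite{jstw19} and to $L_p$ sampling \cite{lswxz25}, with worst-case guarantees for insertion-only streams. We know of no earlier competitive bound for it.

Arackaparambil {\it et al.} \cite{abc09} proved strong worst-case lower bounds for monitoring with deletions, and Liu {\it et al.} \cite{lrv12} studied counting on random non-monotone inputs. The closest predecessor of $\Phi$ is the {\it variability} $v$ of Felber and Ostrovsky \cite{fo16}, which is the sum over time of the reciprocal of the data size. They track the count with $O((k+\sqrt k/\eps)v)$ messages. Restricting $\Phi$ to intervals of one update gives essentially $sv$; the longer intervals account for the distribution of the data among the sites. Our division of time into epochs follows \cite{fo16}, where it is credited to Tao {\it et al.} \cite{tyspl10}.

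Competitive analysis has been applied to tracking a value at one observer \cite{yz09} or at several \cite{tlt15}, to dividing an error budget among sources \cite{dei06}, and to monitoring the largest values \cite{mmm15}. Our procedure for keeping a site silent uses the idea, found in \cite{yz09,mmm15}, of searching a shrinking range of feasible thresholds. Sampling by levels goes back to \cite{gt01} and is used in \cite{cmyz12}. Letting a new element inherit the randomness of a deleted one is in the spirit of random pairing \cite{glh08}. The benchmark $\OPT$ is analogous to randomized certificate complexity \cite{a08}.\\

\noindent{\bf Roadmap:} Section \ref{sec:model} fixes the model and defines $\Phi$. Section \ref{sec:algo} describes the algorithm and Section \ref{sec:ub} bounds its cost. Section \ref{sec:lb} determines $\OPT$ and proves the lower bound on the ratio. Section \ref{sec:withrep} treats sampling with replacement.

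\section{Model}
\label{sec:model}

There are $k$ sites, all initially empty, and each has a two-way link to the coordinator. A stream $\sigma$ is a sequence of updates numbered $1,\ldots,T$. An update arrives at one site, and either inserts a new element there or deletes an element held there. Elements are distinct and carry the name of their site. {\it Time} $t$ is the moment after update $t$ has been processed. At time $t$, site $i$ holds $x_i(t)$ elements, and $n(t)=\sum_i x_i(t)$.

Communication is event-driven, as in Huang, Yi and Zhang \cite[Section 2.2]{hyz12}. A party acts only on receiving an update or a message. Its actions, including the coordinator's output, depend only on what it has received and on random coins, which may be shared. Messages are delivered in the order sent, and all messages caused by an update are delivered before the next update. Nobody has a clock. This last assumption matters for the lower bounds, since a protocol that knew the timing of $\sigma$ could draw conclusions from silence.

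A protocol is {\it correct} if, for every fixed stream and every $t$, the coordinator's output at time $t$ is a uniformly random subset of $\min\{s,n(t)\}$ of the elements present. Nothing is required of the joint distribution of outputs at different times. The {\it cost} is the expected number of messages, and $\OPT(\sigma)$ is the infimum of the cost on $\sigma$ over correct protocols.

An {\it interval} $I=[t_0,t_1]$, with $0\le t_0<t_1\le T$, contains the times $t_0,\ldots,t_1$ and the updates $t_0+1,\ldots,t_1$. Two intervals are {\it disjoint} if they share no update.

\begin{definition}
Let $r(t)=s/\max\{s,n(t)\}$. For an interval $I$ let $r(I)=\max_{t\in I}r(t)$, and
$$\osc_i(I)=\max_{t\in I}x_i(t)-\min_{t\in I}x_i(t),\qquad \val_i(I)=\min\{1,\ \osc_i(I)\,r(I)\}.$$
Let $\Phi_i(t)$ be the maximum of $\sum_I\val_i(I)$ over families of disjoint intervals within $[0,t]$. Put $\Phi_i=\Phi_i(T)$ and $\Phi=\Phi(\sigma)=\sum_i\Phi_i$.
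\end{definition}

Give update $t$ the mass $\nu_i(t)=\Phi_i(t)-\Phi_i(t-1)\ge0$, and let $\nu_i(I)$ be the total mass of the updates in $I$. The whole stream has mass $\Phi_i$.

For the analysis we cut time into {\it epochs} $[\tau_e,\tau_{e+1}]$, $0\le e<m$, where $\tau_0=0$, $\tau_m=T$, and
$$N_e=\max\{n(\tau_e),8s\},\qquad \tau_{e+1}=\min\{T,\ \tau_e+\lfloor N_e/4\rfloor\}.$$
Epoch $e$ is {\it large} if $N_e>8s$, and {\it small} otherwise. The epochs depend only on the stream.

\begin{lemma}\label{lem:basic}
(1) $\nu_i(I)\ge\val_i(I)$ for every interval $I$.
(2) $\Phi_i$ is at most the number of updates at site $i$, and is at least $1$ if there is any.
(3) Throughout epoch $e$ we have $r(t)\ge 4s/(5N_e)$.
(4) If $T\ge2s$ then $sm\le20\Phi$, and if $T<2s$ then $T\le2\Phi$.
\end{lemma}

\begin{proof}
For (1), add $I=[t_0,t_1]$ to an optimal family within $[0,t_0]$. For (2), an interval of positive value contains an update of site $i$, and the interval from time $0$ to its first update has value $1$. Part (3) holds because $n(t)\le5N_e/4$ in the epoch. For (4), intervals of one update give $\Phi\ge\sum_{t=1}^T r(t)$. By (3), an epoch of full length contributes at least $s/10$ to this sum. All epochs but the last have full length, and so does the first if $T\ge2s$. If $T<2s$, then $r(t)\ge1/2$ for all $t$.
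\end{proof}

\section{Algorithm}
\label{sec:algo}

We describe the algorithm for $s\ge L$. If $s<L$, we run it with sample size $\lceil L\rceil$ and output the $s$ lightest elements of that sample.

Site $i$ keeps its elements in {\it slots} $1,\ldots,x_i$ of an array. An insertion fills slot $x_i+1$. A deletion overwrites the deleted element with the one in slot $x_i$, and vacates slot $x_i$. Thus an update touches at most two slots, and fills or vacates exactly one. Each slot $\alpha$ has a permanent {\it weight} $w_\alpha$, drawn independently and uniformly from $(0,1)$. An element has the weight of the slot it currently occupies. The {\it rank} of the slot is $g_\alpha=\lfloor\log(1/w_\alpha)\rfloor$, so $\Pr[g_\alpha\ge q]=2^{-q}$ for integers $q\ge0$. The {\it height} $y_i$ of site $i$ is the largest rank of an occupied slot, or $-1$ if the site is empty.

The coordinator keeps a {\it level} $\ell$, initially $0$. It also keeps a {\it pool}, consisting of all occupied slots of rank at least $\ell$ with their elements and weights. It outputs the $s$ lightest elements of the pool, or the whole pool if that is smaller. Let $c(q)$ be the number of occupied slots of rank at least $q$ in the system. The level is adjusted so that at every time
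\begin{equation}\label{eqn:inv}
c(\ell+1)<2s,\qquad\text{and}\qquad c(\ell)\ge s\ \text{ or }\ \ell=0.
\end{equation}
Heights and the level always change by a sequence of unit {\it steps}.

A site with $y_i\ge\ell$ is {\it awake}, and is told every change of $\ell$. A site with $y_i<\ell$ has nothing to contribute. The main task is to keep such a site silent while both $y_i$ and $\ell$ move. For this, the site and the coordinator agree on a {\it pivot} $p$ with $y_i\le p<\ell$, and each watches its own side of the inequality.

The time that a site spends asleep is divided into {\it naps}. During a nap the site records $\lo$, the largest value of $y_i$ since the nap began. The coordinator records $\hi$, the smallest value of $\ell$ since the nap began. The {\it range} of the nap is $\{\lo,\ldots,\hi-1\}$, and the nap {\it finishes} when its range becomes empty.

Each nap has an integer {\it anchor} $z$. Let $\cT_z$ be a binary search tree on the integers in which $z+d$ has depth $O(\log(2+|d|))$. For example, take $z$ as the root, place $z\pm1,z\pm2,z\pm4,\ldots$ on the two outer spines, and hang balanced trees in the gaps. In any nonempty range, one element is an ancestor of all the others. This element is the pivot. It changes only when it drops out of the range.

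Initially every site is in a nap with $\lo=z=p=-1$ and $\hi=0$, which takes no messages. The remaining details are in Algorithms \ref{algo:site}, \ref{algo:coord} and \ref{algo:nap}.

\begin{algorithm}[H]
\caption{Site $i$, on an update.}
\label{algo:site}
Apply the update to the array\;
Move $y_i$ to its new value in steps, applying Algorithm \ref{algo:nap} after each\;
\If{a touched slot has rank at least $\ell$}{report the new state of the touched slots of rank at least $\ell$\;}
\end{algorithm}

\begin{algorithm}[H]
\caption{Coordinator, on a report.}
\label{algo:coord}
Update the pool\;
\While{$\ell>0$ and $c(\ell)<s$}{
$\ell\gets\ell-1$, and apply Algorithm \ref{algo:nap} to every site\;
Send $\ell$ to the awake sites, and fetch their occupied slots of rank $\ell$\;
}
\While{$c(\ell+1)\ge2s$}{
$\ell\gets\ell+1$, and drop the slots of smaller rank from the pool\;
Send $\ell$ to the sites that were awake, and apply Algorithm \ref{algo:nap} to them\;
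}
\end{algorithm}

\begin{algorithm}[H]
\caption{Site $i$ and the coordinator, after a step of $y_i$ or $\ell$.}
\label{algo:nap}
\tcc{No message is sent unless one of the two outer conditions holds. One party can detect this alone.}
\uIf{the site was awake and now $y_i<\ell$}{
the site informs the coordinator, and a nap begins with anchor $\ell-1$\;
}
\ElseIf{the site is in a nap, and $y_i>p$ or $\ell\le p$}{
Exchange $\lo$, $\hi$, $y_i$ and $\ell$\;
\lIf{$\lo<\hi$}{recompute the pivot $p$}
\lElseIf{$y_i\ge\ell$}{the nap finishes and the site wakes up}
\lElse{the nap finishes, and a new nap begins that {\it inherits} the anchor $p$}
}
\end{algorithm}

\subsection{Correctness}

\begin{lemma}\label{lem:correct}
At every time, the output is a uniformly random subset of $\min\{s,n(t)\}$ of the elements present.
\end{lemma}

\begin{proof}
The pivot drops out of the range exactly when $y_i$ rises to $p+1$ or $\ell$ falls to $p$, and Algorithm \ref{algo:nap} detects both events. The range cannot become empty without losing its pivot. Hence a site is awake exactly when $y_i\ge\ell$. A site whose update touches a slot of rank at least $\ell$ is awake just before or just after the steps of $y_i$. It therefore knows $\ell$ and can make its report. It follows that the pool consists of all occupied slots of rank at least $\ell$.

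Algorithm \ref{algo:coord} restores (\ref{eqn:inv}), using only the first loop after a deletion and only the second after an insertion. So the pool contains the $\min\{s,n(t)\}$ lightest elements. The placement of elements in slots is determined by the stream. At a fixed time, the weights of the elements are therefore independent and uniform, and the lightest ones form a uniform subset.
\end{proof}

\section{Analysis of the Algorithm (Upper Bound)}
\label{sec:ub}

Assume $s\ge L$ in the next three lemmas. The first controls what happens within an epoch $e$.

Call a slot {\it stable} if it is occupied throughout the epoch. A large epoch has at least $3N_e/4$ stable slots. In a large epoch, let $\lambda_e$ be the largest $q$ such that at least $2s$ stable slots have rank at least $q$. In a small epoch, let $\lambda_e=0$. The epoch is {\it bad} if $2^{-\lambda_e}>16s/N_e$. Let $\gamma_\alpha=(g_\alpha-\lambda_e+1)^+$, which is the number of integers $q$ with $\lambda_e\le q\le g_\alpha$. We use three random variables.
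\begin{itemize}
\item $M_e$ is the number of steps of $\ell$ in the epoch.
\item $X_e$ is the sum of $\gamma_\alpha$ over all updates of the epoch and all slots $\alpha$ that they touch, with multiplicity.
\item $Z_e=\sum_{\alpha\in A_e}\gamma_\alpha$, where $A_e$ consists of the first $2\max_t x_i(t)$ slots of each site $i$, the maximum being over the epoch. Note that $|A_e|\le5N_e/2$.
\end{itemize}

\begin{lemma}\label{lem:epoch}
We have $\ell\ge\lambda_e$ throughout epoch $e$. Moreover $E[M_e]=O(1)$ and $E[X_e+Z_e+M_eZ_e]=O(s)$, and the epoch is bad with probability at most $s/k$.
\end{lemma}

\begin{proof}
The first claim follows from $c(\ell+1)<2s$, since $\ell$ moves monotonically between consecutive times.

Fix $q>\lambda_e$ and consider the steps of $\ell$ between $q-1$ and $q$. They alternate in direction. An upward one needs $c(q)\ge2s$, and a downward one needs $c(q)<s$. Consecutive ones are thus separated by more than $s$ updates that fill or vacate a slot of rank at least $q$. If there is any such step, then $\ell\ge q$ at some time in the epoch, so by (\ref{eqn:inv}) the set $A_e$ has at least $s$ slots of rank at least $q$. Summing over $q$ gives
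\begin{equation}\label{eqn:M}
M_e\le(X_e+Z_e)/s.
\end{equation}

We claim that for distinct slots $\alpha$ and $\beta$,
\begin{equation}\label{eqn:moments}
E[\gamma_\alpha]\le E[\gamma_\alpha^2]=O(s/N_e),\qquad E[\gamma_\alpha\gamma_\beta]=O(s^2/N_e^2).
\end{equation}
In a small epoch this holds because $s/N_e=1/8$ and the ranks are independent geometric variables. In a large epoch, define $\lambda'$ like $\lambda_e$, but from the stable slots other than $\alpha$ and $\beta$. There are $K\ge N_e/2$ of these. Then $\lambda'\le\lambda_e$, and $\lambda'$ is independent of $g_\alpha$ and $g_\beta$. Hence
$$E[\gamma_\alpha^2\mid\lambda']=O(2^{-\lambda'}),\qquad E[\gamma_\alpha\gamma_\beta\mid\lambda']=O(4^{-\lambda'}).$$
We have $2^{-\lambda'}<2u$, where $u$ is the $2s$-th smallest of $K$ uniform weights. Since $E[u^2]=2s(2s+1)/((K+1)(K+2))$, this proves (\ref{eqn:moments}).

The sum $X_e+Z_e$ has at most $3N_e$ terms $\gamma_\alpha$, and their indices are determined by the stream. By (\ref{eqn:moments}), $E[X_e+Z_e]=O(s)$ and $E[(X_e+Z_e)Z_e]=O(s^2)$. Together with (\ref{eqn:M}), these give the stated expectations.

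A small epoch is never bad. In a bad large epoch, fewer than $2s$ stable slots have weight at most $8s/N_e$, while the expected number is at least $6s$. By a Chernoff bound this has probability at most $e^{-s}\le2^{-L}\le s/k$.
\end{proof}

Next we bound the cost of one nap of site $i$. The {\it span} of a nap is the nap itself, together with the preceding nap if the anchor was inherited. Every step of $y_i$ or $\ell$ lies in at most two spans of the site. Let $y_{\max}$ and $\ell_{\min}$ be the extreme values of $y_i$ and $\ell$ over the span, and let $D=y_{\max}-\ell_{\min}$.

\begin{lemma}\label{lem:nap}
We have $D\ge-1$, and $D\ge0$ if the nap finishes. The nap costs $O(\log(3+D))$ messages. Its span contains at least $D$ steps of $\ell$, and at least $D$ steps of $y_i$ between values that are at least $\ell_{\min}$.
\end{lemma}

\begin{proof}
The anchor satisfies $\ell_{\min}-1\le z\le y_{\max}$. Indeed, if it is not inherited, then $y_i=z=\ell-1$ when the nap begins. If it is inherited, then the last nonempty range of the preceding nap was $\{z\}$, because a step removes at most one element from the range. In particular $D\ge-1$. A finished nap has $\lo\ge\hi$, so $D\ge0$.

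The last nonempty range of the present nap has $\lo\le y_{\max}$ and $\hi-1\ge\ell_{\min}-1$. It therefore contains a point $v$ of $[\ell_{\min}-1,y_{\max}]$, and $|v-z|\le D+1$. The ranges are nested, so the successive pivots are distinct nodes on the path from the root of $\cT_z$ to $v$. There are $O(\log(3+D))$ of them. Each costs $O(1)$ messages, as do the beginning and the end of the nap.

Finally, $y_i\le\ell$ throughout the span. Hence each of $y_i$ and $\ell$ takes a value at most $\ell_{\min}$ and a value at least $y_{\max}$.
\end{proof}

The last lemma is deterministic, and it accounts for the factor $L$. An interval is {\it crossing} if some $\tau_e$ lies strictly between its endpoints. Fix a site $i$. For integers $a,q\ge0$, say that $I$ has {\it type} $(a,q)$ if it is crossing and
$$\nu_i(I)\le1/4,\qquad \osc_i(I)\ge2^{a-1},\qquad r(I)\ge2^{-q}/20.$$
Let $\cF_{a,q}$ be a largest family of disjoint intervals of type $(a,q)$.

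\begin{lemma}\label{lem:packing}
$\sum_{a,q}2^{a-q}|\cF_{a,q}|=O(L\Phi_i+sm/k)$.
\end{lemma}

\begin{proof}
Give each member of $\cF_{a,q}$ the {\it charge} $2^{a-q}$. Fix an update $v$ and a number $\delta\le1/4$. Consider the members of all the families that contain $v$ and have mass at most $\delta$. There is at most one from each family. Let $a^*$ be the largest $a$ and $q^*$ the smallest $q$ that occur, and let $J$ be the union of two members attaining them. Then $J$ is an interval, and $\val_i(J)\le\nu_i(J)\le2\delta<1$. So $2^{a^*-q^*}/40\le2\delta$. Summing two geometric series, the members under consideration have total charge at most
\begin{equation}\label{eqn:point}
4\cdot2^{a^*-q^*}\le320\,\delta.
\end{equation}

Multiply (\ref{eqn:point}) by $\nu_i(v)$ and sum over $v$. This shows that the members whose mass lies in $(\delta/2,\delta]$ have total charge at most $640\Phi_i$. We apply this with $\delta=2^{-2},\ldots,2^{-\lceil L\rceil-1}$. Each remaining member has mass at most $2^{-\lceil L\rceil-2}\le s/k$ and, being crossing, contains one of the updates $\tau_1,\ldots,\tau_{m-1}$. By (\ref{eqn:point}), these members have total charge at most $320\,sm/k$.
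\end{proof}

\begin{theorem}\label{thm:ub}
For all $k$ and $s$, and every stream $\sigma$ of insertions and deletions, the algorithm sends $O((L+L^2/s)\Phi(\sigma))$ messages in expectation.
\end{theorem}

\begin{proof}
It suffices to prove the bound $O(L\Phi)$ when $s\ge L$. Indeed, raising the sample size from $s$ to $\lceil L\rceil$ does not increase $L$, and multiplies $\Phi$ by at most $\lceil L\rceil/s$. If $T<2s$, the level stays at $0$ and each update costs $O(1)$ messages. By Lemma \ref{lem:basic}(4) we may therefore assume that $T\ge2s$ and $sm=O(\Phi)$.

In epoch $e$ there are at most $X_e$ reports. Each step of $\ell$ involves at most $Z_e$ awake sites and at most $Z_e$ fetched slots. By Lemma \ref{lem:epoch}, these messages number $O(sm)$ in expectation. It remains to pay for the naps.

We have $\log(3+D)=O(L+D^+s/k)$. By Lemma \ref{lem:nap}, the sum of $D^+s/k$ over all naps of all sites is at most $2s\sum_eM_e$, which has expectation $O(sm)$. After setting this amount aside, we may pay for any nap with $O(L)$ messages. We may instead pay for a finished nap with $O(D+1)$ messages.

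To a finished nap of site $i$ attach the shortest interval $I$ whose updates cause all the steps in its span. Heights and levels move monotonically within an update. So $I$ contains a time at which $\ell\le\ell_{\min}$, and a time at which $y_i\ge y_{\max}$. If a time $t$ lies strictly inside $I$, then the span contains the last step of $y_i$ or $\ell$ made up to time $t$. Hence each time lies strictly inside at most two of the attached intervals of site $i$. It follows that each epoch, and in particular each update, shares an update with at most four attached crossing intervals of the site. These intervals can therefore be split into four families of disjoint intervals.

Case I: the nap does not finish. A site without updates never leaves its first nap and costs nothing. Any other site has $\Phi_i\ge1$ and at most one unfinished nap. The total is $O(L\Phi)$.

Case II: $I$ lies within an epoch $e$. Here $y_{\max}\ge\ell_{\min}\ge\lambda_e$. Over all sites, the epoch has at most $X_e$ steps of heights whose upper end is at least $\lambda_e$. By Lemma \ref{lem:nap}, the values $D$ of these naps sum to at most $2X_e$. At most $X_e$ of the naps are finished by a step of a height, since such a step raises $y_i$ to $\hi\ge\lambda_e$. At most $Z_e$ sites reach height $\lambda_e$ during the epoch, so at most $M_eZ_e$ of the naps are finished by a step of $\ell$. By Lemma \ref{lem:epoch}, the expected total over all epochs is $O(sm)$.

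Case III: $I$ is crossing, and either $\nu_i(I)>1/4$ or $I$ shares an update with a bad epoch. There are at most $16\Phi$ naps of the first kind. The expected number of the second kind is at most $4k\cdot m\cdot s/k$. The expected total is $O(L\Phi)$.

Case IV: all other naps. We pay $O(1)$ for each integer $q\in[\ell_{\min},y_{\max}]$. Choose a time $t\in I$ at which $\ell\le\ell_{\min}$, and an epoch $e$ that contains $t$ and shares an update with $I$. This epoch is not bad, and $q\ge\lambda_e$. Thus
$$r(I)\ge\frac{4s}{5N_e}\ge\frac{2^{-\lambda_e}}{20}\ge\frac{2^{-q}}{20}.$$
Let $j_q$ be the index of the first slot of site $i$ with rank at least $q$. Since $q\le y_{\max}$, this slot is occupied at some time in $I$.

If $j_q\le2x_i(t)$, then the slot belongs to $A_e$, and the pair formed by the slot and $q$ is one of those counted by $Z_e$. Each pair is used by at most four naps. The expected total is $O(sm)$.

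If $j_q>2x_i(t)$, then $\osc_i(I)>j_q/2$, so $I$ has type $(a,q)$ with $a=\lfloor\log j_q\rfloor$. For this $q$, site $i$ has at most $4|\cF_{a,q}|$ such naps. The families $\cF_{a,q}$ do not depend on the weights, and $\Pr[\lfloor\log j_q\rfloor=a]\le2^{a-q}$ by a union bound. By Lemma \ref{lem:packing}, the expected total for site $i$ is $O(L\Phi_i+sm/k)$. Summing over the sites gives $O(L\Phi)$.
\end{proof}

\subsection{Streams Without Deletions}

Recall the algorithm of \cite{tw11}. Each element receives an independent uniform weight, and the coordinator keeps the $s$ lightest. Site $i$ holds a threshold $u_i$, initially $1$, and forwards an element if its weight is below $u_i$. The coordinator replies with the $s$-th smallest weight so far (or with $1$, until more than $s$ elements have arrived). The reply becomes the new $u_i$.

\begin{theorem}\label{thm:insert}
On every insertion-only stream, the algorithm of \cite{tw11} sends at most $8\Phi_i$ messages in expectation on the link of site $i$.
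\end{theorem}

\begin{proof}
Assume that the site has an update, as otherwise nothing is sent. Divide its updates into consecutive blocks. A block that begins with update number $t$ of the stream consists of $\lceil t/s\rceil$ updates of the site, except that the last block may be shorter. If a full block ends with update $t'$, then $\val_i([t-1,t'])=1$. These intervals are disjoint, so there are at most $\Phi_i+1\le2\Phi_i$ blocks.

A block with $t\le s$ has only one update. Let $t>s$, and let $u$ be the $s$-th smallest of the first $t$ weights. Once the site has forwarded one element of the block, its threshold is at most $u$. Each element after update $t$ has weight below $u$ with probability $E[u]=s/(t+1)$. So the expected number of elements forwarded in the block is at most
$$1+(\lceil t/s\rceil-1)\frac{s}{t+1}\le2.$$
Each of them costs two messages.
\end{proof}

\section{Lower Bound}
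\label{sec:lb}

\subsection{A Bound for Every Stream}

\begin{theorem}\label{thm:lb}
On every stream, every correct protocol sends at least $\Phi_i/3$ messages in expectation on the link of site $i$. On an insertion-only stream, this holds even for protocols that are correct only on insertion-only streams.
\end{theorem}

\begin{proof}
It suffices to show that the link is used during the updates of an interval $I=[t_0,t_1]$ with probability at least $\val_i(I)/3$. Assume $\val_i(I)>0$. Choose $t^*\in I$ with $r(t^*)=r(I)$, and then $t\in I$ with
$$\Delta=|x_i(t)-x_i(t^*)|\ge\osc_i(I)/2.$$
Form a stream $\sigma'$ from three parts: the first $t_0$ updates of $\sigma$; the updates of the other sites among $t_0+1,\ldots,t^*$; and the updates of site $i$ among $t_0+1,\ldots,t$. Each site sees a prefix of what it sees in $\sigma$. So $\sigma'$ is a legal stream, and it is insertion-only if $\sigma$ is.

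Run the protocol on both streams with the same coins, and suppose that on $\sigma$ the link is silent during $I$. Then site $i$ and the rest of the system evolve separately during $I$, and they do the same on $\sigma'$. The output at the end of $\sigma'$ therefore equals the output on $\sigma$ at time $t^*$. Hence the probability that the link is used is at least the total variation distance between these two outputs.

The two outputs are samples from sets whose sizes differ by $\Delta$. The larger set has size $n'\le n(t^*)+\Delta$, and at least $\Delta$ of its elements are missing from the smaller set. Its sample avoids these elements with probability at most
\begin{equation}\label{eqn:avoid}
\left(1-\frac{\Delta}{n'}\right)^s\le\left(1+\frac{\Delta}{\max\{s,n(t^*)\}}\right)^{-s}\le\frac1{1+\Delta\,r(I)}.
\end{equation}
Since $\Delta\,r(I)\ge\val_i(I)/2$, the distance is at least $\val_i(I)/(2+\val_i(I))\ge\val_i(I)/3$.
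\end{proof}

\subsection{The Bound Is Attained}

\begin{theorem}\label{thm:tuned}
For every stream $\sigma$ there is a protocol with shared randomness that is correct on all streams and has cost $O(\Phi(\sigma))$ on $\sigma$. Hence $\OPT(\sigma)=\Theta(\Phi(\sigma))$.
\end{theorem}

\begin{proof}
The protocol assumes that the input is $\sigma$ and makes random spot checks. On another input the checks may all pass, and the output is then biased. We show that they fail often enough for the coordinator to cancel this bias exactly. Throughout the proof, epochs, masses and update numbers refer to $\sigma$.

{\bf The list.} Using shared coins, give each element of $\sigma$ an independent uniform weight, and each site an independent uniform shift $\theta_i\in[0,1)$. Let $H_e$ be the set of elements present at some time in epoch $e$, and $K_e$ the set present throughout it. An element of $H_e$ is a {\it candidate} of epoch $e$ if fewer than $s$ elements of $K_e$ are lighter. Update $t$ is {\it $i$-marked} if $(10\Phi_i(t-1),10\Phi_i(t)]$ contains a point of $\theta_i+\mathbb Z$. The following updates are {\it listed}:
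\begin{enumerate}
\item[(a)] the updates $\tau_1,\ldots,\tau_{m-1}$;
\item[(b)] the insertion and the deletion of every candidate of every epoch;
\item[(c)] for each $i$-marked $t$, the last update of site $i$ numbered at most $t$ and the first one numbered at least $t$, where these exist.
\end{enumerate}
We have $|H_e|\le5N_e/4$, and $|K_e|\ge3N_e/4$ in a large epoch. So each epoch has $O(s)$ candidates in expectation, and the expected length of the list is $O(sm+\Phi)$. The length is also at most $T$. By Lemma \ref{lem:basic}(4), its expectation is $O(\Phi)$.

{\bf Communication.} A site raises an {\it alarm} as soon as its input is not a prefix of its part of $\sigma$. Until then, it announces the number of each listed update that it receives. The coordinator raises an alarm if an announcement is not the next one on the list. After an alarm, the coordinator collects the history of every site, and all later updates are forwarded. On $\sigma$ there is no alarm, so the cost is $O(\Phi)$.

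{\bf Output.} Fix any input and any time. If some site has left its part of $\sigma$, an alarm is certain, and the coordinator outputs a fresh uniform sample. Otherwise, let $U\subseteq\{1,\ldots,T\}$ be the set of updates that have arrived, and $S(U)$ the resulting set of elements. If the updates of kind (a) in $U$ are not an initial segment of $\tau_1,\ldots,\tau_{m-1}$, an alarm is again certain, and the coordinator does the same. So let them be $\tau_1,\ldots,\tau_e$, where $0\le e<m$. Define
$$U'=\{1,\ldots,\tau_e\}\cup\big(U\cap\{1,\ldots,\tau_{e+1}\}\big).$$
Let $G$ be the event that the symmetric difference $U\triangle U'$ contains no listed update. Let $P$ consist of the $s$ lightest elements of $S(U')$, or all of them if there are fewer. Since $K_e\subseteq S(U')\subseteq H_e$, the set $P$ consists of candidates of epoch $e$. By (b), the event $G$ implies $P\subseteq S(U)$.

If there has been no alarm, then the listed updates in $U$ form an initial segment of the list, so $G$ holds. In that case the announcements determine $e$ and the candidates in $S(U')$, and hence $P$. After an alarm the coordinator knows $U$. So it can always tell whether $G$ holds, and it outputs $P$ if so.

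Let $\mu$ be the distribution of a correct sample from $S(U)$. We claim that
\begin{equation}\label{eqn:dominate}
\Pr[G\text{ and }P=R]\le\mu(R)\qquad\text{for every set }R.
\end{equation}
Given this, when $G$ fails the coordinator outputs $R$ with probability
$$\frac{\mu(R)-\Pr[G\text{ and }P=R]}{1-\Pr[G]},$$
using fresh coins. These numbers depend only on $U$, which it knows. The output then has distribution exactly $\mu$.

{\bf Proof of (\ref{eqn:dominate}).} Let $n=|S(U)|$ and $n'=|S(U')|$. We may assume that $R\subseteq S(U)\cap S(U')$ and $|R|=\min\{s,n'\}$, since otherwise the left side is zero. Let $\Delta_i$ be the absolute difference between the sizes of site $i$ under $U$ and under $U'$.

If $\Delta_i>0$, then site $i$ either lags behind $\tau_e$ or has run past $\tau_{e+1}$. Its updates in $U\triangle U'$ are exactly its updates in some interval $I$ that ends at $\tau_e$ or starts at $\tau_{e+1}$. This interval has $\osc_i(I)\ge\Delta_i$ and $r(I)\ge4s/(5N_e)$. If $I$ contains an $i$-marked update, then by (c) it contains a listed update of site $i$, and $G$ fails. The probability that $I$ contains no $i$-marked update is
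$$(1-10\nu_i(I))^+\le(1-8s\Delta_i/N_e)^+.$$
The shifts are independent of each other and of the weights. Therefore
$$\Pr[G\text{ and }P=R]\le\binom{n'}{|R|}^{-1}\prod_i\left(1-\frac{8s\Delta_i}{N_e}\right)^+.$$
If every $\Delta_i$ is zero, then $n=n'$ and we are done. Otherwise the product vanishes when the epoch is small. When it is large, we have $|R|=s$ and $n'-s\ge5N_e/8$, and so
$$\binom ns\Big/\binom{n'}s=\prod_{j=0}^{s-1}\left(1+\frac{n-n'}{n'-j}\right)\le\exp\left(\frac{8s}{5N_e}\sum_i\Delta_i\right).$$
The product over $i$ is at most $\exp(-8s\sum_i\Delta_i/N_e)$, which gives (\ref{eqn:dominate}).
\end{proof}

\subsection{The Competitive Ratio}

By Theorems \ref{thm:ub} and \ref{thm:lb}, our algorithm is $O(L+L^2/s)$-competitive. We now show that this is optimal.

\begin{theorem}\label{thm:ratio}
For all $k$ and $s$ and every correct protocol, there is a nonempty stream $\sigma$ of $O(k^{3/2})$ insertions and deletions on which the protocol has cost $\Omega(L+L^2/s)\cdot\OPT(\sigma)$.
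\end{theorem}

\begin{proof}
Let $Q=\lfloor(k/s)^{1/8}\rfloor$. We may assume that $Q$ exceeds a large constant, since otherwise $L=O(1)$ and there is nothing to prove. Then $L=\Theta(\log Q)$. Call one site the {\it ballast} and the other $k-1$ sites {\it ordinary}. For $1\le q\le Q$ put
$$B=sQ^4,\qquad h_q=\lceil Q/q\rceil,\qquad d_q=sQq^2,\qquad \pi_q=\frac{d_q}{k-1}\le\frac2{Q^5}.$$

We construct a random stream. First the ballast inserts $B$ elements. Then there is one {\it stage} for each reduced fraction $p/q\in(0,Q]$ with $q\le Q$, in increasing order. There are $Q\varphi(q)$ stages with denominator $q$, where $\varphi$ is Euler's function, and at most $Q^3$ stages in all. For the stage $p/q$, every ordinary site has a fixed batch of $h_q$ new elements. An independent fair coin decides which of two forms the stage takes.
\begin{itemize}
\item {\it Spike.} Each ordinary site in turn inserts its batch and deletes it.
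\item {\it Dip.} There are $Q$ rounds. Independently, each ordinary site is assigned to at most one round, with probability $\pi_q$ for each round. In a round, the assigned sites insert their batches, and then the ballast deletes all its elements. We call this moment the {\it bottom} of the round. The ballast then inserts $B$ new elements, and the assigned sites delete their batches.
\end{itemize}
The stream has length $T=O(kQ^4)=O(k^{3/2})$.

\begin{lemma}\label{lem:cheap}
$E[\Phi]=O(k)$.
\end{lemma}

\begin{proof}
By Chernoff bounds, except with probability $2Q^4e^{-Q/8}$, every round of every dip $p/q$ has between $d_q/2$ and $2d_q$ assigned sites. Since $\Phi\le T$, the exceptional streams contribute $O(k)$ to the expectation. Consider any other stream.

The ballast has at most $B+2BQ^4\le3k$ updates. The ordinary sites have at most $Q^4\max_q(4d_qh_q)\le8sQ^7\le8k$ updates in dips. Values are at most $1$. So the ballast, and the intervals in which an ordinary site has an update from a dip, contribute $O(k)$ to $\Phi$.

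Now fix an ordinary site $i$. Consider a family of disjoint intervals of positive value, in which all updates of site $i$ come from spikes. At most one of them starts before time $B$. Those in which the total size never falls below $B$ have $r(I)\le Q^{-4}$. Site $i$ has at most $2Q^4$ updates, so these have total value at most $2$.

Let $I$ be one of the remaining intervals. Its smallest total size is below $B$, so it is attained inside some dip $p'/q'$, at a time when the sites assigned to the current round hold their full batches. Thus
$$r(I)\le\frac{2s}{d_{q'}h_{q'}}\le\frac2{Q^2q'}.$$
Also $\osc_i(I)\le h_q\le2Q/q$ for some spike $p/q$ that shares an update with $I$. The two fractions are distinct, and so
$$\val_i(I)\le\frac4{Qqq'}\le\frac4Q\left|\frac pq-\frac{p'}{q'}\right|.$$
The stages occur in increasing order. Hence, for disjoint intervals, the segments between $p/q$ and $p'/q'$ have disjoint interiors. They lie in $(0,Q]$, so these values sum to at most $4$.
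\end{proof}

\begin{lemma}\label{lem:stage}
Every correct protocol sends $\Omega((s+\log Q)/\pi_q)$ messages in expectation during the stage $p/q$.
\end{lemma}

\begin{proof}
Fix the stream before the stage, and write $\pi=\pi_q$. Let $A$ be the set of ordinary sites that would send a message if, starting from their present state, they received the insertions of their batch and nothing else. This set depends only on the protocol's coins. In a spike, the link of every site in $A$ is used, so at least $|A|$ messages are sent.

In a dip, let $C_j$ consist of $A$ together with the ordinary sites whose links are used in this stage up to the bottom of round $j$. At least $|C_Q|-|A|$ messages are sent. The expected cost of the stage is therefore at least $E|C_Q|/2$, where from now on we condition on a dip.

We use the following observation. With probability $1$, if the output at a bottom contains an element of site $i$, then the link of site $i$ has been used in this stage. Otherwise the same coins would give the same output on the stream that omits the batch of site $i$. That output would contain an absent element, which has probability $0$ on each of the finitely many streams concerned.

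{\bf The term $s/\pi$.} Let $W$ be the set of sites assigned to round $1$. Up to the first bottom, a site outside $A$ is silent until it is contacted. So, given the coins and the assignments of the other sites, whether $i\in C_1$ does not depend on whether $i\in W$. It follows that $E|C_1\cap W|=\pi E|C_1|$.

With probability at least $1/2$ we have $|W|\ge s$. Given such a set $W$, the sample at the bottom misses a given site of $W$ with probability at most $(1-1/|W|)^s\le1-s/(2|W|)$. So at least $s/2$ sites of $W$ are represented in expectation, and by the observation they belong to $C_1$. Hence $E|C_1|\ge s/(4\pi)$.

{\bf The term $(\log Q)/\pi$.} Let $H=\lceil(\ln Q)/(16\pi)\rceil\le(\ln Q)/(8\pi)$. Fix the coins, and the sets of sites assigned to the rounds before round $j$. Let $C$ consist of $A$ and the ordinary sites whose links were used in those rounds. Imagine running round $j$ up to its bottom with no assigned site. Write down the sites of $C$, followed by the other ordinary sites contacted in this imaginary run, in order of first contact. Let $F$ be the first $H$ sites written down, or all of them if there are fewer.

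Under our conditioning, the sites are assigned to round $j$ independently, each with probability at most $2\pi$. Call the round {\it unlucky} if no site of $F$ is assigned to it. This has conditional probability at least $(1-2\pi)^H\ge e^{-4\pi H}\ge Q^{-1/2}$.

Suppose that round $j$ is unlucky and has an assigned site. We claim that $|C_j|\ge H$. This is clear if $|C|\ge H$. Otherwise $C\subseteq F$. The assigned sites are then outside $A$ and still in their state from the start of the stage, so they insert their batches silently. The real run thus follows the imaginary one until an assigned site is contacted. By the observation, this happens by the bottom of the round. That site was written down but is not in $F$. So $|F|=H$ and $F\subseteq C_j$, which proves the claim.

The probability that no round is unlucky is at most $(1-Q^{-1/2})^Q\le e^{-\sqrt Q}$. The probability that some round has no assigned site is at most $Qe^{-Q}$. Hence $E|C_Q|\ge H/2$. Since $C_1\subseteq C_Q$, the lemma follows.
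\end{proof}

We now sum over the stages, using the standard estimate $\sum_{q\le Q}\varphi(q)/q^2=\Theta(\log Q)$. The expected cost of the protocol on the random stream is
$$\Omega\left(\sum_{q\le Q}Q\varphi(q)\cdot\frac{k(s+\log Q)}{sQq^2}\right)=\Omega\big(k(L+L^2/s)\big).$$
By Lemma \ref{lem:cheap} and Theorem \ref{thm:tuned}, the expectation of $\OPT$ is $O(k)$. So some stream in the support has the required ratio.
\end{proof}

\section{Sampling With Replacement}
\label{sec:withrep}

Suppose now that the coordinator must hold $s$ independent uniform draws from the elements present, whenever there are any.

\begin{theorem}\label{thm:withrep}
For sampling with replacement there is an $O(L+L^2/s)$-competitive protocol for streams with deletions, and a $24$-competitive protocol for insertion-only streams. Their costs satisfy the bounds of Theorems \ref{thm:ub} and \ref{thm:insert}, respectively.
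\end{theorem}

\begin{proof}
The proof of Theorem \ref{thm:lb} uses only the bound (\ref{eqn:avoid}) and the fact that a sample consists of elements that are present. Both hold with replacement, so that theorem still applies.

In both algorithms, the coordinator knows the $\min\{s,n(t)\}$ lightest elements and their weights. We convert these into a sample with replacement without further messages, in the manner of Cohen and Kaplan \cite{ck07}. Give an element of weight $w$ a first arrival at $-\ln(1-w)$, and further arrivals separated by fresh independent exponential gaps of mean $1$. The elements then carry independent Poisson processes of rate $1$. The owners of the first $s$ arrivals of the merged process are therefore independent and uniform. Only the $s$ lightest elements can own these arrivals, so the coordinator can generate the sample by itself.
\end{proof}

In particular, on insertion-only streams the upper bound in (\ref{eqn:worst}) holds with replacement as well. This removes the factor $\log s$ from the term $s\log s\log n$ in the corresponding bound of \cite{tw11}.

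\end{document}
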